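# The Optimal Generalization Guarantee of Private Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm whose individual predictions are differentially private is stable, and therefore generalizes. Dwork and Feldman proved that if an $\epsilon$-private predictor always has training error at most $\alpha$, then with probability $1-\beta$ its test error is at most $\alpha e^{2\sqrt{\epsilon\ln(1/\beta)}}$. They asked whether $\sqrt\epsilon$ can be replaced by $O(\epsilon)$. We show that it cannot, and we determine the best possible exponent, up to universal constants, as a function of $\epsilon$, $\alpha$, $\beta$ and the sample size.

The worst-case error has a lognormal tail, however many examples are available. For the population error, the optimal exponent that is free of the sample size is asymptotic to $\sqrt{2\epsilon\ln(1/\beta)}$ as $\beta\to0$, both when this quantity tends to zero and when it tends to infinity. The main lower bound is a binary classifier that memorizes its data through nested random sets. The matching upper bounds include a generalization inequality whose stability term improves on the one given by uniform stability by a factor equal to the error itself.

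## 1 Introduction and problem formulation

A model trained on sensitive data is often available only through its predictions. Dwork and Feldman [DF18] proposed to protect each prediction rather than the model as a whole. This weaker requirement allows every class of finite VC dimension to be learned.

**Definition 1.1** ([DF18]). A randomized algorithm $M$ that takes a dataset $S\in(X\times Y)^n$ and a point $x\in X$ is an *$\epsilon$-private prediction algorithm* if, for each fixed $x$, the map $S\mapsto M(S,x)$ is $\epsilon$-differentially private.

Prediction privacy is also a tool for proving accuracy. The threshold learner of [DF18] produces hypotheses too complex for VC theory, and its analysis uses privacy to pass from training error to test error. We ask how much this step must lose.

Fix a set of examples $Z\subseteq X\times Y$, a distribution $P$ on $Z$, and a loss with values in $[0,1]$. For $z=(x,y)$, let $f(S,z)$ be the expected loss of $M(S,x)$ against the label $y$. For independent datasets $S=(z_i)_{i\le n}$ and $S'=(z_i')_{i\le n}$ drawn from $P^n$, write
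$$\hat L(S)=\frac1n\sum_i f(S,z_i),\qquad L_{S'}(S)=\frac1n\sum_i f(S,z_i'),\qquad L(S)=\mathbb E_{z\sim P}f(S,z).$$
These are the training, test and population errors. Throughout, $\ell=\ln(1/\beta)$.

The generalization results of [DF18, Section 6] are the moment bound
$$\mathbb E\big[L_{S'}(S)^k\big]\le e^{k^2\epsilon}\,\mathbb E\big[\hat L(S)^k\big]\tag{1}$$
and, when $\hat L(S)\le\alpha$ for all $S\in Z^n$, the tail bound
$$\Pr\big[L_{S'}(S)\ge\alpha e^{2\sqrt{\epsilon\ell}}\big]\le\beta.\tag{2}$$
In expectation only a factor $e^\epsilon$ is lost, and [DF18, Section 7] asks whether the factor in (2) can also be made $e^{O(\epsilon)}$.

Since (2) ignores the sample size and includes the noise of the test sample, a full answer should describe the following quantity.

**Definition 1.2.** The *overfitting exponent* $\Lambda(n,\alpha,\epsilon,\beta)$ is the supremum of those $u\ge0$ for which some $Z$, $P$, loss and $\epsilon$-private prediction algorithm satisfy
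$$\hat L(S)\le\alpha\ \text{ for all }S\in Z^n\qquad\text{and}\qquad\Pr_{S\sim P^n}[L(S)\ge\alpha e^u]\ge\beta .$$
We write $\Lambda^*(\epsilon,\beta)=\sup_{n,\alpha}\Lambda(n,\alpha,\epsilon,\beta)$.

## 2 Overview of the results

All our lower bounds hold for realizable binary classification on a finite domain. All our upper bounds hold for arbitrary losses in $[0,1]$.

### 2.1 The overfitting exponent

**Theorem 2.1.** Let $\epsilon\in(0,1]$, $\beta\in(0,1/4]$ and $R=\min\{1/\alpha,\epsilon n\}\ge64$. Then, with universal constants, $\Lambda(n,\alpha,\epsilon,\beta)=\Theta(\Psi)$, where
$$\Psi=\min\left\{\epsilon\ell+\sqrt{\frac{\ell}{\alpha n}},\ \ \sqrt{\epsilon\ell},\ \ \ln R\right\}.$$

**Fixed confidence.** For fixed $\beta$, the factor $e^{O(\epsilon)}$ holds exactly when $n=\Omega(1/(\alpha\epsilon^2))$. At $n=\Theta(1/(\alpha\epsilon))$, the scale of the realizable learners in [DF18], the truth is $e^{\Theta(\sqrt\epsilon)}$.

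**High confidence.** When $\epsilon\ell\ge1$, the exponent is of order $\sqrt{\epsilon\ell}$ until it reaches the deterministic cap $\ln R$. Additional data does not help. In particular, the high-probability guarantee for thresholds in [DF18] assumes $\epsilon=O(1/\ell)$. For small $\alpha$, any argument that uses only privacy and a bound on training error needs this assumption.

### 2.2 Beyond orders of magnitude: the leading constant

**Theorem 2.2.** Let $\epsilon\in(0,1]$ and $w=\sqrt{2\epsilon\ell}$.

1. $\Lambda^*(\epsilon,\beta)\le w+\epsilon$.
2. If $\beta\to0$ and $w\to0$, then $\Lambda^*(\epsilon,\beta)=(1+o(1))\,w$.
3. If $w\to\infty$, then $\Lambda^*(\epsilon,\beta)\ge w-O(\sqrt{w\ln w})$, uniformly in $\epsilon$.

Thus, as $t\to\infty$, the worst-case probability that the error reaches $t\alpha$ is
$$\exp\left(-(1+o(1))\frac{\ln^2t}{2\epsilon}\right).$$

Part 3 is our main construction. Part 2 comes from a two-point example, which also settles (1) and (2) as originally stated.

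**Proposition 2.3.** For every $\epsilon>0$ and integer $k\ge1$, the factor $e^{k^2\epsilon}$ in (1) is the smallest possible. The constant $2$ in (2) cannot be replaced by a smaller one, even when $\epsilon\ell$ is arbitrarily small.

### 2.3 Generalization

The first term of $\Psi$ comes from an inequality that needs no assumption on the training error.

**Theorem 2.4.** Let $M$ be an $\epsilon$-private prediction algorithm, $\beta\in(0,1)$ and $\ell'=\ln(4/\beta)$. With probability at least $1-\beta$,
$$L(S)-\hat L(S)\le\max\left\{176\,\epsilon\ell'\,L(S),\ \ 2\sqrt{\frac{\ell' L(S)}n}\right\}.$$

### 2.4 Related work

Feldman and Vondrák [FV18, FV19] obtained generalization bounds for private prediction by treating $f$ as uniformly stable with rate $\gamma=O(\epsilon)$. Bousquet, Klochkov and Zhivotovskiy [BKZ20] sharpened the bounds for uniform stability, and Nguyen-Cung and Nguyen [NN26a] removed the last factor of $\log n$. The variance-sensitive version in [NN26b] gives
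$$L-\hat L=O\big(\epsilon\ell+\sqrt{\ell L/n}+\ell/n\big).$$
The term $\epsilon\ell$ does not shrink with the error, so this gives no bound of order $\alpha$ when $\alpha\ll\epsilon$. Theorem 2.4 multiplies that term by $L$.

Our proof of Theorem 2.4 uses the central idea of [NN26a], which is to bound the expected number of fixed points of a random map by a second moment argument. We apply it to a different map, based on rejection sampling, and count only small fixed points. This restriction lets us handle multiplicative stability.

Dewasurendra [Dew26] and [NN26b] showed that $\gamma\ell$ is necessary for uniform stability, following a constant-probability bound of Liu and Lu [LL20]. For $\epsilon\ell\le1$, our Lemma 4.2 is an analogue of these results. Like the construction in [Dew26], it switches on one extreme feature through a stable ramp. The lognormal regime is not covered by those works.

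Selecting the first suitable set from a random list comes from the partitions of Călinescu, Karloff and Rabani [CKR04]. Mendel and Naor [MN07] use such partitions at many scales simultaneously. Tolerating a short list of candidates to gain a factor of two is borrowed from list decoding [Eli57].

**Organization.** Section 4 proves the lower bound in Theorem 2.1, Proposition 2.3, and the lower bound in Theorem 2.2(2). Section 5 proves Theorem 2.2(3). Section 6 proves the upper bounds.

## 3 Preliminaries

Let $d$ be the Hamming distance on datasets, with $d(S,\emptyset)=\infty$. Datasets at distance one are *neighbors*. An algorithm is $\epsilon$-differentially private if the probability of every output event changes by at most a factor $e^\epsilon$ between neighbors [DMNS06]. We write $N_A(S)$ for the number of entries of $S$ in a set $A$. All functions are assumed measurable.

**Multiplicative stability.** A nonnegative function of $S$ is *$\epsilon$-log-stable* if it changes by at most a factor $e^\epsilon$ between neighbors. For a function $f(S,z)$ we require this for each $z$. Maxima, minima and averages preserve the property, and under products the parameters add.

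The expected loss $f$ of an $\epsilon$-private predictor is $\epsilon$-log-stable, and hence so is $L$. Our upper bounds use nothing else about the algorithm.

For lower bounds, an *$(\epsilon,\alpha)$-instance* consists of a finite set $Z$, a distribution $P$ on it, and an $\epsilon$-log-stable $f:Z^n\times Z\to[0,1/2]$ with $\hat L(S)\le\alpha$ for all $S$.

**Lemma 3.1.** Every $(\epsilon,\alpha)$-instance is the expected zero-one loss of an $\epsilon$-private binary predictor on a realizable distribution.

*Proof.* Label every point of $Z$ by $0$. The predictor ignores the labels and outputs $1$ on query $z$ with probability $f(S,z)$. Let $p,p'$ be these probabilities on two neighbors. Then $p\le e^\epsilon p'$. Since $p\le1/2\le1-p'$, we also have
$$1-p\le1-p'+(e^\epsilon-1)p\le e^\epsilon(1-p').\qquad\square$$

**Binomial estimates.** Let $F_\nu(s)=\Pr[\mathrm{Bin}(\nu,1/2)\le s]$ and $b_\nu(s)=\Pr[\mathrm{Bin}(\nu,1/2)=s]$.

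**Lemma 3.2.** For nonnegative integers $\nu,\nu',s,j$:

1. If $s\le\nu$, then $F_\nu(s+j)\le\big(\frac{\nu+1}{s+1}\big)^jF_\nu(s)$.
2. If $s\le\nu/3$, then $F_\nu(s)\le2b_\nu(s)$.
3. If $\nu'\ge\nu-j$, then $F_{\nu'}(s)\le2^jF_\nu(s)$.

*Proof.* For $i\le\nu$ we have $b_\nu(i+1)=\frac{\nu-i}{i+1}b_\nu(i)$, so $F_\nu(i+1)\le\frac{\nu+1}{i+1}F_\nu(i)$. Since $F_\nu$ is constant beyond $\nu$, part 1 follows. For $1\le i\le\nu/3$ we have $b_\nu(i-1)\le b_\nu(i)/2$, which gives part 2. Part 3 holds by monotonicity if $\nu'\ge\nu$. Otherwise, the $\nu-\nu'$ additional trials are all zero with probability at least $2^{-j}$. $\square$

**Lemma 3.3** (Klein and Young [KY15]). Let $N\sim\mathrm{Bin}(n,p)$ with $p\le1/2$ and mean $\mu$. If $0<v\le1/2$ and $v^2\mu\ge3$, then $\Pr[N\le(1-v)\mu]\ge e^{-9v^2\mu}$.

## 4 Lower bounds via sampling noise and memorization

We describe two ways for a private predictor to overfit. The first exploits the fluctuation of a single count, and weakens as $n$ grows. The second works for arbitrarily large $n$.

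### 4.1 A rare point

**Lemma 4.1.** Let $\max\{1/\epsilon,6\alpha n\}\le\mu\le n$. There is an $(\epsilon,\alpha)$-instance with
$$L(S)=\alpha e^{1-N/\mu},\qquad L_{S'}(S)=\alpha\,\frac{N'}\mu\,e^{1-N/\mu},$$
where $N$ and $N'$ are independent $\mathrm{Bin}(n,\mu/n)$ variables.

*Proof.* Let $Z=\{0,1\}$ and $P(1)=\mu/n$, and let $N,N'$ count the ones in $S,S'$. Set
$$f(S,0)=0,\qquad f(S,1)=\frac{\alpha n}\mu e^{1-N/\mu}.$$
This function is $(1/\mu)$-log-stable and at most $e/6<1/2$. Its training error is $\alpha(N/\mu)e^{1-N/\mu}\le\alpha$. $\square$

*Proof of the lower bound in Theorem 2.2(2).* Take $\mu=1/\epsilon$ and $\alpha=1/(6\epsilon n)$. As $n\to\infty$, the law of $N$ converges to the Poisson law with mean $\mu$. It therefore suffices to obtain probability strictly greater than $\beta$ for a Poisson variable $N$.

By Stirling's formula, for $i\ge1$,
$$\Pr[N=i]\ge\frac{e^{-\mu\phi(i/\mu)}}{e\sqrt i},\qquad\phi(y)=y\ln y-y+1,$$
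and $\phi(y)\sim(y-1)^2/2$ as $y\to1$. Suppose $v\to0$ and $v^2\mu\to\infty$. Summing over the $\lfloor\sqrt\mu\rfloor$ integers of each tail that are closest to $\mu$ gives
$$\min\big\{\Pr[N\le(1-v)\mu],\ \Pr[N\ge(1+v)\mu]\big\}\ge e^{-(1+o(1))v^2\mu/2}.\tag{3}$$
Fix $\eta\in(0,1)$ and take $v=(1-\eta)w$. Then $v^2\mu/2=(1-\eta)^2\ell$, so eventually $L\ge\alpha e^v$ with probability greater than $\beta$. $\square$

*Proof of Proposition 2.3.* For (2), use the same instance with $v=(1-\eta)\sqrt{\epsilon\ell}$, where $\ell\to\infty$ and $\epsilon\ell\to0$. By (3), the event that $N\le(1-v)\mu$ and $N'\ge(1+v)\mu$ eventually has probability greater than $\beta$. On this event,
$$L_{S'}(S)\ge\alpha(1+v)e^v=\alpha e^{(2-o(1))v}.$$

For (1), let $P(1)=p$, $f(S,0)=0$ and $f(S,1)=e^{-\epsilon N}/2$. Then
$$\frac{\mathbb E[L_{S'}(S)^k]}{\mathbb E[\hat L(S)^k]}=\frac{\mathbb E[N^k]\;\mathbb E[e^{-k\epsilon N}]}{\mathbb E[N^ke^{-k\epsilon N}]}=\frac{\mathbb E[N^k]}{\mathbb E[\tilde N^k]},$$
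where $\tilde N\sim\mathrm{Bin}(n,\tilde p)$ and $\tilde p=pe^{-k\epsilon}/(1-p+pe^{-k\epsilon})$. As $n\to\infty$, the ratio tends to $(p/\tilde p)^k$. This tends to $e^{k^2\epsilon}$ as $p\to0$. $\square$

### 4.2 Memorizing half of the domain

A long enough list of random halves of the domain contains one that misses most of the sample. A predictor can make its errors there without much effect on its training error. Privacy allows this only gradually, and only where the choice of half is unambiguous.

**Lemma 4.2.** Let $g\ge1$ be an integer and $\theta=\epsilon g$. If $\min\{1/\alpha,\epsilon n\}\ge8e^{2\theta}$, there is an $(\epsilon,\alpha)$-instance with
$$\Pr\big[L(S)\ge\alpha e^{\theta/4}\big]\ge\exp\left(-\frac{2\theta^2+7\theta}\epsilon\right).$$

*Proof.* Put $p=e^{-\theta}/4$ and $s=\lfloor pn\rfloor-g$. The hypothesis gives $\alpha/p\le1/2$ and $pn\ge2g$. In particular, $s\ge0$ and $s+1\ge pn/2$.

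Let $P$ be uniform on $Z=[n^2]\times\{0,1\}$. Let $A_1,A_2,\dots$ be the graphs of independent uniformly random functions $[n^2]\to\{0,1\}$. Each has measure $1/2$. Define
$$G_j=\{T:\ N_{A_j}(T)\le s\ \text{ and }\ N_{A_i}(T)>s+2g\text{ for all }i<j\},$$
$$\rho_j(S)=\max\{0,\ g-d(S,G_j)\}.$$
For $i<j$, comparing values of $N_{A_i}$ shows that $d(G_i,G_j)>2g$. Hence for any two equal or neighboring datasets, at most one index $j$ has $\rho_j>0$ on either of them.

For $t\ge0$ let
$$\varphi_j(t,z)=\alpha\,\frac{e^{t\mathbf 1[z\in A_j]}}{1-p+pe^t}.$$
Set $f(S,z)=\varphi_j(\epsilon\rho_j(S),z)$ if $\rho_j(S)>0$. Set $f(S,z)=\alpha$ if there is no such $j$.

We have $\varphi_j(0,z)=\alpha$ and $|\partial_t\ln\varphi_j|\le1$, and $\rho_j$ is $1$-Lipschitz. So $f$ is $\epsilon$-log-stable. Also $f\le\alpha/p\le1/2$. If $\rho_j(S)>0$, then $N_{A_j}(S)\le s+g\le pn$, which gives $\hat L(S)\le\alpha$. Thus every outcome of the sets $A_j$ defines an instance.

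On $G_j$,
$$\frac{L(S)}\alpha=\frac{(1+e^\theta)/2}{1+(1-e^{-\theta})/4}\ge\frac{e^{\theta/2}}{e^{\theta/4}}=e^{\theta/4}.$$

Call a dataset *generic* if the first coordinates of its entries are distinct. A random dataset is generic with probability at least $1/2$. For a fixed generic $T$, the counts $N_{A_j}(T)$ are independent $\mathrm{Bin}(n,1/2)$ variables. The dataset lies in $\bigcup_jG_j$ exactly when the first count that is at most $s+2g$ is also at most $s$. By Lemma 3.2(1), this has probability
$$\frac{F_n(s)}{F_n(s+2g)}\ge\left(\frac{s+1}{n+1}\right)^{2g}\ge\left(\frac p4\right)^{2g}.$$
By averaging, some outcome of the sets satisfies
$$P^n\Big(\bigcup_jG_j\Big)\ge\tfrac12\,(e^{-\theta}/16)^{2g}\ge e^{-g(2\theta+7)}.\qquad\square$$

### 4.3 The lower bound in Theorem 2.1

Let $\mu=\max\{1/\epsilon,6\alpha n\}$. Then $\mu\le n/10$ and
$$\Psi\le\epsilon\ell+\sqrt{6\ell/\mu}.\tag{4}$$

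Suppose first that $\ell\ge27$. Put
$$\theta_0=\min\left\{\frac{\epsilon\ell}{14},\ \frac{\sqrt{\epsilon\ell}}2,\ \frac{\ln R}4\right\}\ge\epsilon,\qquad g=\lfloor\theta_0/\epsilon\rfloor .$$
Then $\theta=\epsilon g$ lies in $[\theta_0/2,\theta_0]$. Moreover, $8e^{2\theta}\le8\sqrt R\le R$ and $2\theta^2+7\theta\le\epsilon\ell$. Lemma 4.2 gives $\Lambda\ge\theta_0/8$.

If $\epsilon\ell\ge1$, then $\theta_0\ge\Psi/14$ and we are done. If $\epsilon\ell<1$, then $\theta_0=\epsilon\ell/14$. In this case Lemmas 4.1 and 3.3 also apply with $v=\frac13\sqrt{\ell/\mu}\le\frac13$, and they give $\Lambda\ge v$. By (4), the two bounds together give $\Lambda=\Omega(\Psi)$.

Now suppose $\ln4\le\ell<27$. By (4) it suffices to show $\Lambda=\Omega(\epsilon+\mu^{-1/2})$. On $2n$ equally likely points, the instance $f(S,z)=\alpha e^{\epsilon\mathbf 1[z\notin S]}$ always has $L\ge\alpha(1+e^\epsilon)/2$. Hence $\Lambda\ge\epsilon/2$.

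The variable $N$ of Lemma 4.1 has variance at least $0.9\mu$. By the Berry–Esseen theorem, $\Pr[N\le\mu-\sqrt\mu/2]\ge1/4$ whenever $\mu$ is at least a universal constant $\mu_0$. In that case $\Lambda\ge\mu^{-1/2}/2$. If $\mu<\mu_0$, then $\mu^{-1/2}\le\sqrt{\mu_0}\,\epsilon$, so the bound $\epsilon/2$ suffices. $\square$

## 5 Memorization at many scales

For large $\theta$, the instance of Lemma 4.2 inflates the error by $\Theta(e^\theta)$, and our bound on the probability is about $e^{-2\theta^2/\epsilon}$. Theorem 2.2(3) needs an exponent four times smaller. Two changes each gain a factor of two.

First, we use a chain of nested sets that contain successively smaller fractions of the sample. Making a sparse set robust to changes in the data is costly, so we require less robustness from sparser sets. Second, we allow a few chains to compete near a dataset. This removes the need for a separation of twice the radius.

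**Theorem 5.1.** Let $\epsilon\in(0,1]$, and let $k\ge1$ and $Q\ge3$ be integers. Put
$$g=\lceil(\ln Q)/\epsilon\rceil,\qquad r=(k+1)g,\qquad n=rQ^k,\qquad K=2k+\lceil k\ln Q\rceil .$$
For every $0<\alpha\le Q^{-k}$ there is an $(\epsilon,\alpha)$-instance with
$$\Pr\left[L(S)\ge\frac\alpha4\Big(\frac Q{2K}\Big)^k\right]\ge\exp\left(-\frac{k(k+1)}2\,g\,(\ln Q+8)\right).$$

**The chains.** Let $P$ be uniform on $Z=[n^2]\times\{0,1\}^k$, and define generic datasets as before. A *level-$j$ half* is a set $\{(y,\xi):\xi_j=\sigma(y)\}$, where $\sigma:[n^2]\to\{0,1\}$. For each $j\in[k]$, draw a list $\mathcal A_j$ of $m_j$ uniformly random level-$j$ halves, all independently. The lengths $m_j$ are chosen in Lemma 5.3.

A *$j$-chain* $C$ is a choice of one position in each of $\mathcal A_1,\dots,\mathcal A_j$. For $i\le j$, let $C_i$ be the intersection of the first $i$ chosen halves, with $C_0=Z$. Note that $P(C_i)=2^{-i}$.

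For $0\le j\le k$, define the target count and the tolerance
$$s_j=rQ^{k-j},\qquad g_j=r-jg.$$
Then $s_0=n$ and $0<g_j\le r\le s_j$. For a $k$-chain $C$, let
$$\Delta_C(S)=\max_{i\le k}|N_{C_i}(S)-s_i|.$$
Our unnormalized loss is
$$f_0(S,z)=\max\Big(\{1\}\cup\big\{e^{\epsilon(r-\Delta_C(S))}:\ C\text{ a $k$-chain with }z\in C_k\big\}\Big).$$
It is $\epsilon$-log-stable, because each $\Delta_C$ is $1$-Lipschitz. With $H=e^{\epsilon g}\ge Q$, we have $1\le f_0\le H^{k+1}$. Let $L_0$ and $\hat L_0$ be its population and training means.

**Good datasets.** Fix a dataset $T$. For $D\subseteq[n]$ with $|D|=r$, let $T_{-D}$ be $T$ with the positions in $D$ deleted. We say that a $j$-chain $C$ is

- *exact* if $N_{C_i}(T)=s_i$ for all $0\le i\le j$;
- *$D$-alive* if $s_i-2r\le N_{C_i}(T_{-D})\le s_i+g_i$ for all $0\le i\le j$.

The dataset $T$ is *good to level $j$* if there is an exact $j$-chain and, for every $D$ and every $i\le j$, at most $K^i$ of the $i$-chains are $D$-alive. Every dataset is good to level $0$. We call $T$ *good* if it is good to level $k$.

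We first show that a good dataset has large population error, while the training error is small throughout a ball around it.

**Lemma 5.2.** Let $a=4H(KH/Q)^k$. If $T$ is good, then $L_0(T)\ge2^{-k}H^{k+1}$, and $\hat L_0(S)\le a$ whenever $d(S,T)\le r$.

*Proof.* An exact $k$-chain $C$ gives $f_0(T,z)=H^{k+1}$ on $C_k$. This proves the first claim.

For the second, choose a set $D$ of size $r$ that contains every position where $S$ and $T$ differ. Every $A\subseteq Z$ satisfies
$$N_A(S)-r\le N_A(T_{-D})\le N_A(S).\tag{5}$$
Let $j\in[k]$ and suppose $f_0(S,z)>H^j$. Then $z\in C_k\subseteq C_j$ for some $k$-chain with $\Delta_C(S)<g_j$. Since $g_j\le g_i\le r$ for $i\le j$, inequality (5) shows that the length-$j$ prefix of $C$ is $D$-alive. Also $N_{C_j}(S)\le s_j+g_j\le2s_j$.

There are at most $K^j$ such prefixes. So at most $2K^js_j=2n(K/Q)^j$ entries $z$ of $S$ have $f_0(S,z)>H^j$. Since $KH/Q\ge2$,
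$$\hat L_0(S)\le H+\sum_{j=1}^k2(K/Q)^jH^{j+1}\le2H\sum_{j=0}^k(KH/Q)^j\le a.\qquad\square$$

**Lemma 5.3.** The lengths $m_j$ can be chosen so that each generic $T$ is good with probability at least
$$\prod_{j=1}^k\tfrac14(4e)^{-r}Q^{-g_j}$$
over the choice of the lists.

*Proof.* Set
$$\pi_j=b_{s_{j-1}}(s_j),\qquad q_j=2\cdot4^rQ^{g_j}\pi_j,\qquad m_j=\lfloor e^{-r}/q_j\rfloor+1.$$
Fix a generic $T$. Condition on lists $\mathcal A_1,\dots,\mathcal A_{j-1}$ for which $T$ is good to level $j-1$, and fix an exact $(j-1)$-chain $C$.

A random level-$j$ half contains each entry of $T$ independently with probability $1/2$. It therefore extends $C$ to an exact chain with probability $\pi_j$.

The last set of a $D$-alive $(j-1)$-chain contains at least $s_{j-1}-2r$ entries of $T_{-D}$. Apply parts 3, 1 and 2 of Lemma 3.2, in that order, using $s_{j-1}=Qs_j$. The probability that a random half extends this chain to a $D$-alive chain is at most
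$$4^rF_{s_{j-1}}(s_j+g_j)\le4^rQ^{g_j}F_{s_{j-1}}(s_j)\le q_j.$$

For $i\in[m_j]$, let $E_i$ be the event that all of the following hold:

- (a) The $i$-th half in $\mathcal A_j$ extends $C$ to an exact chain.
- (b) No other half in $\mathcal A_j$ does so.
- (c) For every $D$ and every $D$-alive $(j-1)$-chain, fewer than $K$ of the other halves extend it to a $D$-alive chain.

The events $E_i$ are disjoint. On $E_i$, each $D$-alive $(j-1)$-chain has at most $K$ alive extensions, so $T$ is good to level $j$.

Condition (a) has probability $\pi_j$ and is independent of the other halves, which determine (b) and (c). Condition (b) fails with probability at most $(m_j-1)\pi_j\le e^{-r}$. By a union bound, (c) fails with probability at most
$$\binom nrK^{j-1}\frac{\big((m_j-1)q_j\big)^K}{K!}\le(eQ^k)^re^{-rK}\le e^{-r}.$$
Here we used $K!\ge K^{K/2}\ge K^k$ and $K\ge2+k\ln Q$.

Since $r\ge2$, we have $\Pr[E_i]\ge\pi_j(1-2e^{-r})\ge\pi_j/2$. The conditional probability that $T$ is good to level $j$ is therefore at least
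$$\frac{m_j\pi_j}2\ge\frac{e^{-r}\pi_j}{2q_j}=\tfrac14(4e)^{-r}Q^{-g_j}.$$
Multiplying over $j$ completes the proof. $\square$

It remains to bound the training error on every dataset without increasing $\epsilon$.

*Proof of Theorem 5.1.* A random dataset is generic with probability at least $1/2$. Also $8(4e)^r\le e^{4r}$ and $\sum_{j=1}^kg_j=gk(k+1)/2$. By Lemma 5.3 and averaging, we can fix lists for which the good datasets have probability at least
$$e^{-4kr}Q^{-gk(k+1)/2}=\exp\left(-\frac{k(k+1)}2\,g\,(\ln Q+8)\right).$$

Let $\mathcal B=\{S:\hat L_0(S)>a\}$ and define
$$f(S,z)=\frac\alpha a\min\big\{f_0(S,z),\ a\,e^{\epsilon\, d(S,\mathcal B)}\big\}.$$
This function is $\epsilon$-log-stable and satisfies
$$f\le\frac{\alpha H^{k+1}}a=\frac\alpha4\Big(\frac QK\Big)^k\le\frac14 .$$
For $S\in\mathcal B$ we have $f(S,\cdot)\le\alpha$. For $S\notin\mathcal B$ we have $\hat L(S)\le\alpha\hat L_0(S)/a\le\alpha$. Hence $f$ defines an instance.

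If $T$ is good, Lemma 5.2 gives $d(T,\mathcal B)>r$. Since $a\ge1$ and $f_0\le e^{\epsilon r}$, the minimum in the definition of $f(T,z)$ equals $f_0(T,z)$. Therefore
$$L(T)\ge\frac\alpha a\,2^{-k}H^{k+1}=\frac\alpha4\Big(\frac Q{2K}\Big)^k.\qquad\square$$

*Proof of Theorem 2.2(3).* For large $w$, take
$$k=\big\lfloor\sqrt{w/\ln w}\big\rfloor,\qquad Q=\big\lfloor e^{w/(k+1)-8}\big\rfloor .$$
Since $g\le(\ln Q+1)/\epsilon$, the probability in Theorem 5.1 is at least
$$\exp\left(-\frac{(k+1)^2(\ln Q+8)^2}{2\epsilon}\right)\ge e^{-w^2/(2\epsilon)}=\beta.$$
Also $K=O(w)$ and $\ln Q\ge w/(k+1)-9$. Thus
$$\Lambda^*\ge k\ln\frac Q{2K}-\ln4\ge w-\frac w{k+1}-O(k\ln w)=w-O(\sqrt{w\ln w}).\qquad\square$$

## 6 Stability and generalization

In this section $f:Z^n\times Z\to[0,1]$ is any $\epsilon$-log-stable function. For $I\subseteq[n]$, let $S_I$ be $S$ with $z_i$ replaced by $z_i'$ for each $i\in I$.

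### 6.1 The lognormal bound

The proof of (1) in [DF18] replaces $k$ examples at once. For the population error we can replace them one at a time, which asymptotically halves the exponent.

**Lemma 6.1.** If $\hat L(S)\le\alpha$ for all $S$, then for all $u\ge0$,
$$\Pr[L(S)\ge\alpha e^u]\le\exp\left(-\frac{u(u-\epsilon)}{2\epsilon}\right).$$

*Proof.* For every integer $k\ge1$ and $i\in[n]$,
$$\begin{aligned}
\mathbb E[L(S)^k]&=\mathbb E\big[L(S)^{k-1}f(S,z_i')\big]\\
&\le e^{k\epsilon}\,\mathbb E\big[L(S_{\{i\}})^{k-1}f(S_{\{i\}},z_i')\big]\\
&=e^{k\epsilon}\,\mathbb E\big[L(S)^{k-1}f(S,z_i)\big].
\end{aligned}$$
Averaging over $i$ gives $\mathbb E[L^k]\le\alpha e^{k\epsilon}\,\mathbb E[L^{k-1}]$. Hence $\mathbb E[L^k]\le\alpha^ke^{\epsilon k(k+1)/2}$ for all integers $k\ge0$.

Let $k=\lfloor u/\epsilon\rfloor$ and $v=u/\epsilon-1/2$, so that $|k-v|\le1/2$. By Markov's inequality, the logarithm of the probability is at most
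$$\frac{\epsilon k(k+1)}2-ku=\frac\epsilon2\big((k-v)^2-v^2\big)\le-\frac{u(u-\epsilon)}{2\epsilon}.\qquad\square$$

For $u>w+\epsilon$ this probability is less than $\beta$, which proves Theorem 2.2(1). Since $\epsilon=o(w)$ as $\beta\to0$, it also completes Theorem 2.2(2).

### 6.2 The relative bound

For a function $h(S,z)$, let $L_h$ and $\hat L_h$ be its population and training means.

**Lemma 6.2.** Let $h:Z^n\times Z\to[0,1/2]$ be $\gamma$-log-stable. Suppose $nL_h(S)\le\kappa$ for all $S$, where $\kappa=1/(44\gamma)$. Define
$$\Gamma=\{S:\hat L_h(S)\le L_h(S)\},\qquad\Pi(S)=\prod_{i=1}^n\big(1+L_h(S)-h(S,z_i)\big).$$
Then $\mathbb E[\mathbf 1_\Gamma(S)\,\Pi(S)]\le4$.

*Proof.* Draw $U_1,\dots,U_n$ uniformly from $[0,1]$, independently of each other and of $S,S'$. Call $I\subseteq[n]$ a *fixed point* if
$$|I|\le4\kappa,\qquad S_I\in\Gamma,\qquad I=\{i:U_i<h(S_I,z_i)\}.$$
Let $W$ be the number of fixed points.

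*First moment.* The dataset $S_I$ has law $P^n$ and is independent of $(z_i)_{i\in I}$. Hence
$$\mathbb EW=\mathbb E\Big[\mathbf 1_\Gamma(S)\sum_{|I|\le4\kappa}L_h(S)^{|I|}\prod_{i\notin I}\big(1-h(S,z_i)\big)\Big].$$
Without the restriction on $|I|$, the inner sum equals $\Pi(S)$. After division by $\Pi(S)$, its terms give the law of a random set that contains each $i$ independently with probability
$$\frac{L_h(S)}{1+L_h(S)-h(S,z_i)}\le2L_h(S).$$
This set has expected size at most $2\kappa$. By Markov's inequality, the restriction keeps at least half of the sum. Thus
$$\mathbb EW\ge\tfrac12\,\mathbb E[\mathbf 1_\Gamma\Pi].\tag{6}$$

*Second moment.* Condition on $S$, on $S'$, and on a given $I$ being a fixed point. Write $h_i=h(S_I,z_i)$. The variables $U_i$ remain independent. They are uniform on $[0,h_i)$ for $i\in I$ and on $[h_i,1]$ for $i\notin I$.

Consider $J$ with $|J|\le4\kappa$, and let $t=|I\triangle J|$. Then $\gamma t\le8\gamma\kappa<1$. For $J$ to be a fixed point as well, the following must hold.

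- For $i\in I\setminus J$, we need $U_i\ge h(S_J,z_i)\ge e^{-\gamma t}h_i$. This has probability at most $\gamma t$.
- For $i\in J\setminus I$, we need $U_i<h(S_J,z_i)\le e^{\gamma t}h_i$. This has probability at most $(e^{\gamma t}-1)h_i/(1-h_i)\le4\gamma th_i$.

Put $c_i=1$ for $i\in I$ and $c_i=4h_i$ otherwise. Since $S_I\in\Gamma$,
$$\sum_ic_i\le|I|+4n\hat L_h(S_I)\le8\kappa.$$
The conditional expectation of $W$ is therefore at most
$$1+\sum_{t\ge1}(\gamma t)^t\sum_{|D|=t}\prod_{i\in D}c_i\ \le\ 1+\sum_{t\ge1}\frac{(8\gamma\kappa t)^t}{t!}\ \le\ \sum_{t\ge0}\Big(\frac{8e}{44}\Big)^t\ \le\ 2.$$
Summing over $I$ gives $\mathbb EW^2\le2\,\mathbb EW$. Since $(\mathbb EW)^2\le\mathbb EW^2$, we get $\mathbb EW\le2$. Now apply (6). $\square$

*Proof of Theorem 2.4.* If $L$ vanishes on one dataset, it vanishes on all of them and there is nothing to prove. Otherwise define
$$\lambda(S)=\min\left\{\frac12,\ \sqrt{\frac{\ell'}{nL(S)}},\ \frac1{88\,\epsilon nL(S)}\right\}.$$
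This function is $\epsilon$-log-stable. Hence $h=\lambda f$ satisfies the hypotheses of Lemma 6.2 with $\gamma=2\epsilon$, and $\Gamma=\{\hat L\le L\}$. By Markov's inequality, with probability at least $1-\beta$, either $S\notin\Gamma$ or $\ln\Pi(S)\le\ell'$.

The claim is trivial outside $\Gamma$. On $\Gamma$,
$$\frac1n\sum_i\big(L-f(S,z_i)\big)^2\le(L-\hat L)^2+\hat L\le L.$$
Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\ell'\ge\ln\Pi\ge\lambda n(L-\hat L)-\lambda^2nL\ge\lambda n(L-\hat L)-\ell'.$$
Consequently,
$$L-\hat L\le\frac{2\ell'}{\lambda n}=\max\left\{\frac{4\ell'}n,\ 2\sqrt{\frac{\ell'L}n},\ 176\,\epsilon\ell'L\right\}.$$
The first term can be dropped, because $L-\hat L\le L$ and $\min\{L,4\ell'/n\}\le2\sqrt{\ell'L/n}$. $\square$

### 6.3 The upper bound in Theorem 2.1

Suppose that $\hat L\le\alpha$ everywhere and that $\Pr[L\ge\alpha e^u]\ge\beta$. We bound $u$ by a constant multiple of each term of $\Psi$.

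Given $S$ and $z$, replace $j=\lceil1/\epsilon\rceil$ entries of $S$ by $z$ to obtain $T$. Then $jf(T,z)\le n\alpha$, so
$$f(S,z)\le e^{\epsilon j}n\alpha/j\le e^2\epsilon n\alpha.$$
Together with $f\le1$, this gives $u\le2+\ln R\le2\ln R$.

Theorem 2.2(1) gives $u\le\sqrt{2\epsilon\ell}+\epsilon\le3\sqrt{\epsilon\ell}$. If $\epsilon\ell\ge1$, this also gives $u\le3\epsilon\ell$, and we are done.

Otherwise $u\le3$, so $u/4\le1-e^{-u}$. Apply Theorem 2.4 with failure probability $\beta/2$, so that $\ell'=\ln(8/\beta)\le3\ell$. Some dataset satisfies both its conclusion and $L\ge\alpha e^u$. For that dataset,
$$\frac u4\le1-\frac{\hat L}L\le\max\left\{176\,\epsilon\ell',\ 2\sqrt{\frac{\ell'}{\alpha n}}\right\}=O\left(\epsilon\ell+\sqrt{\frac\ell{\alpha n}}\right).\qquad\square$$

## 7 Discussion

The square root in the bound of Dwork and Feldman has two causes. For $\epsilon\ell\ll1$ it reflects sampling noise, and enough data reduces the exponent to order $\epsilon\ell$. For $\epsilon\ell\gg1$ it reflects memorization, and more data does not reduce its order.

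The upper bounds also apply to $(\epsilon,\delta)$-private prediction after a shift. In that case $f(S,z)\le e^\epsilon f(T,z)+\delta$ for neighbors $S,T$. Hence $(f+\tau)/(1+\tau)$ is $\epsilon$-log-stable for $\tau=\delta/(e^\epsilon-1)$.

Two leading constants remain undetermined. One is for $\epsilon\ell=\Theta(1)$. The other is for the limit in which $n\to\infty$ first, since Theorem 5.1 uses a particular sample size. In both cases Theorem 2.1 gives the correct order.

The predictors in Sections 4.2 and 5 are tailored to $\beta$ and search very long lists. We do not know whether an efficient private predictor can have the same lognormal tail.
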